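# A SHARP THRESHOLD FOR ROUNDING FRACTIONAL SPANNING TREES UNDER CONFLICT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the minimum spanning tree problem with conflict constraints (MSTC) can be solved by rounding a point $x$ of the spanning tree polytope. The *congestion* of $x$ is the largest total $x$-value of the edges that conflict with a single edge. We show that the complexity changes at congestion $1/2$. For every fixed $\epsilon>0$, a deterministic polynomial time algorithm turns any $x$ of congestion at most $1/2-\epsilon$ into a conflict free spanning tree that costs no more than $x$. At congestion $1/2$, the same guarantee is obtained in quasi-polynomial time for polynomially bounded integer costs. Given a point of congestion at most $1/2+\epsilon$, it is NP-hard to decide whether any conflict free spanning tree exists. Both algorithms work for every matroid given by an independence oracle, with no bound on the degree of the conflict graph. They make a theorem of Aharoni and Berger algorithmic and extend it to costs. As an application, the best polynomial time approximation ratio for MSTC with metric costs and conflict degree $\Delta$, on complete graphs with at least $6\Delta+1$ vertices, is $\Theta(\Delta)$ unless P = NP.

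## 1. Introduction

Requiring a spanning tree to avoid prescribed pairs of edges turns one of the easiest network design problems into a very hard one. Let $G=(V,E)$ be a connected graph with edge costs $c_e$. Let $\hat G$ be a simple graph with vertex set $E$, called the *conflict graph*. A subset of $E$ is *conflict free* if it contains no two neighbors of $\hat G$. The problem MSTC asks for a cheapest conflict free spanning tree of $G$.

Darmann, Pferschy, Schauer and Woeginger [7] proved that MSTC is NP-hard even if the components of $\hat G$ are paths with two edges. Zhang, Kabadi and Punnen [23] showed that finding a feasible tree is already NP-hard. They solved the problem when $\hat G$ is a union of disjoint cliques, decided feasibility on cacti, and asked for approximability results on structured instances. Later work includes branch and cut methods [20], parameterized algorithms for matroids [10], and trees that split into few conflict free sets [14].

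We ask when a fractional tree that spreads its conflicts can be converted into a feasible tree at no extra cost. Let $N(e)$ be the set of neighbors of $e$ in $\hat G$. For $x\in\mathbb R_{\ge0}^E$ write $x(A)=\sum_{e\in A}x_e$, and define the *congestion* of $x$ by
$$\theta(x)=\max_{e\in E}x(N(e)).$$
A cheapest fractional tree with congestion at most a given value can be found by linear programming, if one exists.

When every block of $G$ is a bundle of parallel edges, a conflict free tree is an *independent transversal* of the bundles, and this case is well understood. Let $\Delta$ be the maximum degree of $\hat G$. Haxell [16] proved that classes of size $2\Delta$ always have an independent transversal, and Szabó and Tardos [22] showed that size $2\Delta-1$ is not enough. Aharoni, Berger and Ziv [2] proved a weighted version. Graf and Haxell [12] gave a polynomial algorithm for fixed $\Delta$ and classes of size $2\Delta+1$. Graf, Harris and Haxell [11] treated weights and classes of size $(2+\epsilon)\Delta$, for fixed $\epsilon$ and arbitrary $\Delta$; see also Harris [15] for derandomization. They first reduce $\Delta$ to a constant with the local lemma, using the fact that choices in different classes are independent. The edges of a spanning tree cannot be chosen independently in this way.

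For general matroids, a topological theorem of Aharoni and Berger [1] implies that a matroid with $2\Delta$ disjoint bases has a conflict free basis. Their proof gives no efficient algorithm. Constructive results related to their work are known for coloring matroid intersections [5], and for hypergraph matchings that cover a basis [8]. We know of no polynomial algorithm near the bound $2\Delta$ for arbitrary conflict graphs, even for spanning trees without costs.

We determine the threshold for this rounding problem. Let $x$ be a convex combination of bases of a matroid.

- If $\theta(x)\le1/2-\epsilon$ for a fixed $\epsilon>0$, we find a conflict free basis of cost at most $c\cdot x$ in deterministic polynomial time, for arbitrary rational costs (Theorem 8).
- If $\theta(x)\le1/2$, we do so in quasi-polynomial time for polynomially bounded integer costs (Theorem 9). To our knowledge this is new even for Haxell's theorem without costs.
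- If we only know that $\theta(x)\le1/2+\epsilon$, feasibility is NP-complete, already for spanning trees of simple planar graphs (Theorem 1).

Our search uses Haxell's alternating trees, with the lazy updates of [3, 4, 12] and their matroid form in [8]. Lazy updates are efficient when each candidate element conflicts with few elements of the current solution. The main new idea is a way to reach this situation without reducing the degree of the instance. We protect a large pool of candidates and alternate two operations: a recursive call removes the elements that block the pool, and then the pool is halved. A large pool leads to large recursive calls, and these are the cheap ones, since they leave little room for further recursion.

Section 2 contains the hardness result. Section 3 reduces the problem with costs to a search problem without costs. Sections 4 and 5 solve that problem below and at the threshold. Section 6 gives applications, and Section 7 lists open questions.

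Throughout, $M$ is a matroid on $E$ given by an independence oracle. It has $m=|E|$ elements, rank $r\ge1$, rank function $\operatorname{rk}$, closure $\operatorname{cl}$ and base polytope $P(M)$. All numerical data are rational. We write $N(A)=\bigcup_{e\in A}N(e)$, and $\chi^A$ denotes the incidence vector of $A$. The standard matroid results we use can be found in [21]. One of them is *symmetric exchange*: if $T,T'$ are bases and $e\in T\setminus T'$, then there is an $f\in T'\setminus T$ such that $T-e+f$ and $T'-f+e$ are both bases.

## 2. Complexity above the threshold

An infeasible instance can be used to pad an arbitrary one with useless edges. This kind of argument is familiar from bounded occurrence satisfiability [17]. We use the following theorem of Feige [9]. A *3SAT-5 formula* has three literals per clause and five occurrences of each variable. There is a constant $\gamma>0$ such that it is NP-hard to distinguish satisfiable 3SAT-5 formulas from those in which no assignment satisfies more than a $1-\gamma$ fraction of the clauses.

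**Theorem 1.** *For every fixed $\epsilon>0$, the feasibility version of MSTC is NP-complete on simple planar graphs, even if the input includes a point $x$ of the spanning tree polytope with $\theta(x)\le1/2+\epsilon$.*

*Proof.* Choose $\Delta\ge4$ with $\Delta/(2\Delta-1)\le1/2+\epsilon$, and put $q=2\Delta-1$. By [22], there is a graph of maximum degree at most $\Delta$, partitioned into classes of size $q$, that has no independent transversal. Delete classes until this example is minimal, and let $U$ be one of the remaining classes. The other classes have an independent transversal, and none of these can be extended by an element of $U$.

Given a 3SAT-5 formula, create a class for each clause with one element for each of its literals, and let opposite literals conflict. For each clause, add a private copy of the minimal example. Move $q-3$ elements of that copy of $U$ into the class of the clause, and discard the other three. All classes now have size $q$ and the conflict degree is at most $\Delta$. An independent transversal exists exactly when the formula is satisfiable.

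Let $G$ have a root and a vertex for each class. For each element $e$, join the root to the vertex of its class by a new path with two edges. The edge at the root has no conflicts, and the other edge is identified with $e$. A spanning tree contains an element of every class. Conversely, any transversal together with all root edges is a spanning tree. Thus a conflict free tree exists exactly when an independent transversal does. The average of the trees obtained from all transversals has value $1/q$ on each element, so its congestion is at most $\Delta/q$. □

## 3. Obstructions and the treatment of costs

Fix $\hat G$ and a vector $x\ge0$. For $F,Y\subseteq E$ define
$$h_{F,Y}=\chi^{E\setminus(F\cup N(Y))}+\sum_{y\in Y}\chi^{N(y)}.$$
The pair $(F,Y)$ is an *obstruction* for $x$ in a matroid $M$ if $Y\subseteq E\setminus F$ is conflict free and independent in $M/F$, and
$$h_{F,Y}\cdot x\ \le\ |Y|\ <\ r-\operatorname{rk}(F).\tag{1}$$
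Note that $h_{F,Y}\ge1$ on $E\setminus F$ and $h_{F,Y}=1$ on $Y$.

A *search* for $x$ is a procedure that, given any matroid on $E$, returns either a conflict free basis or an obstruction for $x$. It may not assume that $x$ lies in the base polytope of that matroid.

The next lemma adapts the weight-changing argument of [2, 11] to matroids. For a cost vector $c$, let $\beta(c)$ be the minimum cost of a basis, ignoring conflicts. Let $E_t$, $E_{<t}$ and $E_{\le t}$ be the sets of elements of cost equal to, less than, and at most $t$. The minimum cost bases are the bases of the matroid
$$M_c=\bigoplus_t\,(M|E_{\le t})/E_{<t}.$$

**Lemma 2.** *Let $x\in P(M)$ and let the costs be integers in $[0,C]$. A conflict free basis $T$ with $c(T)\le c\cdot x$ can be found with at most $rC+1$ searches for $x$ and additional time polynomial in $C$ and the input size.*

*Proof.* We use recursion on the gap $c\cdot x-\beta(c)$, which is nonnegative and initially at most $rC$. Run a search on $M_c$. If it returns a conflict free basis, that basis costs $\beta(c)\le c\cdot x$ and we are done. Otherwise let $(F,Y)$ be the obstruction, and put $h=h_{F,Y}$ and $c'=c+h$. For each integer $t$,
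$$\{e:c'_e\le t\}\subseteq E_{<t}\cup(F\cap E_t).\tag{2}$$
The greedy algorithm shows that $\beta(c)=\sum_{t\ge0}(r-\operatorname{rk}(E_{\le t}))$. Hence
$$\beta(c')-\beta(c)\ge\sum_t\bigl[\operatorname{rk}(E_{\le t})-\operatorname{rk}(E_{<t}\cup(F\cap E_t))\bigr].$$
The right side is the rank of $M_c/F$, which by (1) is at least $h\cdot x+1$. So the gap for $c'$ is smaller by at least one. By recursion we obtain a conflict free basis $T$ with $c'(T)\le c'\cdot x$.

Run the greedy algorithm for $c'$, breaking ties in favor of $Y$. The elements of $Y\cap E_t$ have new cost $t+1$, and they are independent in $M/(E_{<t}\cup(F\cap E_t))$. By (2), all of them are accepted. We thus get a basis $T^*\supseteq Y$ of minimum $c'$-cost.

Suppose that some $y\in Y\setminus T$ has no neighbor in $T$. Choose $e\in T\setminus T^*$ such that $T-e+y$ and $T^*-y+e$ are bases. The optimality of $T^*$ gives $c'_y\le c'_e$. Replace $T$ by $T-e+y$. This keeps $T$ conflict free, does not increase $c'(T)$, and enlarges $T\cap Y$.

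After at most $|Y|$ such steps, every $y\in Y$ lies in $T$ or has a neighbor in $T$. Then $h(T)\ge|Y|\ge h\cdot x$, and so
$$c(T)=c'(T)-h(T)\le c'\cdot x-h\cdot x=c\cdot x.\qquad\square$$

A little room in the congestion removes the dependence on $C$. The passage to a face determined by Lagrange multipliers follows Linhares and Swamy [18].

**Lemma 3.** *Given $x\in P(M)$, costs $c$ and $\delta>0$, one can compute in polynomial time*

- *a matroid $M'$ whose bases are bases of $M$,*
- *a point $z\in P(M')$ with $z_e\le x_e+\delta$ for all $e$, and*
- *integer costs $\tilde c_e\in[0,r/\delta]$,*

*such that every basis $T$ of $M'$ with $\tilde c(T)\le\tilde c\cdot z$ satisfies $c(T)\le c\cdot x$.*

*Proof.* Minimize $c\cdot z$ over $z\in P(M)$ subject to $z_e\le x_e+\delta$ for all $e$. The ellipsoid method [13] gives an optimal $z$ and optimal multipliers $\pi\ge0$ for the upper bounds. Thus $z$ minimizes $c+\pi$ over $P(M)$, and $\pi\cdot z=\pi\cdot x+\delta\pi(E)$. Comparing $z$ with $x$ yields
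$$c\cdot z+\delta\pi(E)\le c\cdot x.\tag{3}$$
Let $M'=M_{c+\pi}$. Then $z\in P(M')$, and every basis $T$ of $M'$ has $c(T)=c\cdot z+\pi\cdot z-\pi(T)$.

If $\pi=0$, take $\tilde c=0$. Otherwise put $\eta=\delta\pi(E)/r$ and $\tilde c_e=\lfloor(\pi(E)-\pi_e)/\eta\rfloor$. Since $|T|=z(E)=r$, the inequality $\tilde c(T)\le\tilde c\cdot z$ implies $\pi\cdot z-\pi(T)\le\eta r=\delta\pi(E)$. Now apply (3). □

## 4. A polynomial algorithm below the threshold

### 4.1. Frames and exchanges

Both of our searches maintain a conflict free independent set $S$, initially empty. While $|S|<r$, they run a *phase*. A phase stops as soon as it finds a larger conflict free independent set or an obstruction. The *blockers* of an element $v$ are the elements of $S\cap N(v)$, and $v$ is *unblocked* if it has none.

A phase consists of recursive calls. The input of a call is a *frame* $(D,W)$, where $D\subseteq S\cap N(W)$ is nonempty and $W\subseteq E$. The call tries to move elements of $D$ out of $S$ without bringing in any neighbor of $W$. We say that $W$ is *protected*; it need not be conflict free. The elements *available* to the call are those of
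$$A=E\setminus\bigl(\operatorname{cl}(S\setminus D)\cup N(D)\cup N(W)\bigr),$$
evaluated when the call starts. They lie outside $S$, and their blockers lie outside $D$.

For $Y\subseteq D$ and $F\supseteq\operatorname{cl}(S\setminus D)$, the set $E\setminus(F\cup N(Y))$ is covered by $A\setminus F$, $N(W)$ and $N(D\setminus Y)$. Hence
$$h_{F,Y}\cdot x\le x(A\setminus F)+\theta(x)\,(|D|+|W|).\tag{4}$$

A call with frame $(D,W)$ will only make recursive calls with frames $(D',W')$ such that $D'\supseteq S\cap D$ and $W'\supseteq W$. Let $(D_1,W_1),\dots,(D_t,W_t)$ be the frames of the calls in progress, outermost first. The set $S$ changes only through the following operation.

*Insertion.* The innermost call takes an unblocked element $v\notin N(W_t)\cup\operatorname{cl}(S\setminus D_t)$. If $S+v$ is independent, the phase stops with this larger set. Otherwise the circuit of $S+v$ meets $D_t$. Let $j$ be the least index such that the circuit meets $D_j$. Choose an element $y$ of the circuit in $D_j$, and replace $S$ by $S-y+v$.

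**Lemma 4.** *During a phase, $S$ remains conflict free and independent, and $\operatorname{cl}(S)$ is unchanged. While a call with frame $(D,W)$ is in progress:*

(a) *no element of $N(W)$, and in particular none of $D$, enters $S$;*

(b) *$\operatorname{cl}(S\setminus D)$ changes only when an element of $D$ leaves $S$, and then it grows and its rank rises by one.*

*Proof.* The first assertion is clear, and (a) holds because the protected sets are nested. By (a), we always have $S\cap D_l\subseteq D_{l+1}$. Consider an insertion. If $l<j$, the circuit avoids $D_l$, so exchanging $y$ for $v$ preserves both $S\cap D_l$ and $\operatorname{cl}(S\setminus D_l)$. If $l\ge j$, then $y\in D_l$ leaves $S$ and the independent set $S\setminus D_l$ gains $v$. □

Suppose we have a procedure that, on a frame with $|W|=1$, either stops the phase or removes an element of $D$ from $S$. A phase then runs as follows. Choose any $v\notin\operatorname{cl}(S)$, and call the procedure on $(S\cap N(v),\{v\})$ as long as $v$ has a blocker. After at most $r$ calls, $S+v$ is conflict free and independent. A whole search therefore makes at most $r^2$ outermost calls.

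### 4.2. Halving a pool

A *pool* is a list $I_1,\dots,I_b$ of bases of some matroid on a subset of $E$, with repetitions allowed. Its *load* at $v\in E$ is
$$\ell_v=\frac1b\sum_{j=1}^b|I_j\cap N(v)|.$$
We halve a pool by the merging step of swap rounding [6], guided by a fourth moment estimate.

**Lemma 5.** *Given a pool of even length $b$ and a set $Q\subseteq E$, one can find in polynomial time a pool of length $b/2$, using only elements of the first pool, whose loads $\ell'$ satisfy*
$$\sum_{v\in Q}(\ell'_v-\ell_v)^4\le\frac3{b^2}\sum_{v\in Q}\ell_v^2.$$

*Proof.* Pair the bases. While some pair $I,I'$ is unequal, choose $e\in I\setminus I'$ and $f\in I'\setminus I$ by symmetric exchange. Then either replace $I$ by $I-e+f$, or replace $I'$ by $I'-f+e$.

Let $a_v$ be the change so far in $\sum_j|I_j\cap N(v)|$. Let $q_v$ be the sum of $|(I\triangle I')\cap N(v)|$ over all pairs. Put
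$$\Psi=\sum_{v\in Q}\bigl(a_v^4+6a_v^2q_v+3q_v^2\bigr).$$
If exactly one of $e,f$ lies in $N(v)$, the two choices turn $(a_v,q_v)$ into $(a_v\pm1,q_v-1)$. On average this lowers the term of $v$ by $2$. Otherwise $a_v$ is unchanged and $q_v$ does not increase. So one of the two choices does not increase $\Psi$, and we make that choice.

Initially $\Psi\le3b^2\sum_{v\in Q}\ell_v^2$. At the end the two members of each pair are equal, and we keep one of them. Then $q_v=0$ and $a_v=b(\ell'_v-\ell_v)$, which gives the bound. □

### 4.3. The algorithm

Assume that $\theta(x)\le1/2-\epsilon$, where $0<\epsilon\le1/20$. Put
$$\Lambda=2/\epsilon,\qquad\kappa=\epsilon^3/264,\qquad\mu=\epsilon\kappa/6.$$
Algorithm 1 accepts a frame with
$$|W|\le(1+\epsilon)|D|.\tag{5}$$
Unless it stops the phase, it returns with at least $\mu|D|$ elements of $D$ removed from $S$. It tests for this after each recursive call, and returns at once if it has been achieved.

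---

**Algorithm 1: Clear$(D,W)$**

1. Put $d=|D|$ and $k=\lceil\epsilon d/2\rceil$. Let $b$ be the least power of two with $b\ge m$, and let $M^\circ$ be the truncation of $M/(S\setminus D)$ to rank $k$. Find a pool of $b$ bases of $M^\circ$, all contained in $A$, that uses each $v$ at most $\lceil b\Lambda x_v\rceil$ times. If there is none, stop with an obstruction.
2. Let $Z$ be the union of the pool. While $|S\cap N(Z)|\ge bk$, call Clear$(S\cap(D\cup N(Z)),\,W\cup Z)$.
3. If $b>1$, apply Lemma 5 with $Q=Z\cup(S\cap N(Z))$, replace $b$ by $b/2$, and go to step 2.
4. Choose a conflict free set $X\subseteq Z$ with $|X|\ge\kappa d$, no two of whose elements have a common blocker.
5. While fewer than $\mu d$ elements of $X$ are unblocked, call Clear$(S\cap(D\cup N(X)),\,W\cup X)$.
6. Take the unblocked elements of $X$ in turn, and insert each one that is not in the current $\operatorname{cl}(S\setminus D)$. Return.

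---

The set $Z$ only shrinks during a call, and it is protected in the recursive calls of step 2. By Lemma 4(a), its set of blockers only shrinks too. Likewise, the blocker sets of the elements of $X$ only shrink in step 5, and so they stay disjoint.

**Lemma 6.** *Steps 1 and 4 can be carried out in polynomial time.*

*Proof.* *Step 1.* Since $|S|<r$, the matroid $M/(S\setminus D)$ has rank at least $d+1>k$. Put $u_v=\lceil b\Lambda x_v\rceil$ on $A$ and $u_v=0$ elsewhere. Edmonds' base packing algorithm [21] finds either the required pool, or a set $F_0$ with
$$u(A\setminus F_0)<b\,\bigl(k-\operatorname{rk}_{M^\circ}(F_0)\bigr).$$
In the second case let $F=\operatorname{cl}((S\setminus D)\cup F_0)$. Then
$$\operatorname{rk}(F)\le|S|-d+k-1,\qquad x(A\setminus F)<k/\Lambda\le\epsilon d/2.$$
Hence $D$ contains a set $Y$ of size $d-k+1$ that is independent in $M/F$, and $r-\operatorname{rk}(F)>|Y|$. By (4) and (5),
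$$h_{F,Y}\cdot x\le\frac{\epsilon d}2+\Bigl(\frac12-\epsilon\Bigr)(2+\epsilon)d\le(1-\epsilon)d\le|Y|.$$
So $(F,Y)$ is an obstruction.

*Step 4.* Let $Q_b$ be the set $Z\cup(S\cap N(Z))$ at the end of step 2, when the pool has length $b$. Then $|Q_b|\le2bk$ and $Q_{b/2}\subseteq Q_b$. Let $\ell$ be the load vector of this pool, and define $\rho_b\ge0$ by
$$\sum_{v\in Q_b}\max(\ell_v-\Lambda,0)^4=\rho_b^4\,k.$$
The initial pool has loads at most $(b\Lambda/2+m)/b\le\Lambda$, so the first value of $\rho_b$ is zero. By the triangle inequality and the Cauchy–Schwarz inequality,
$$\Bigl(\sum_{v\in Q_b}\ell_v^2\Bigr)^{1/2}\le\Lambda|Q_b|^{1/2}+|Q_b|^{1/4}\rho_bk^{1/4}\le(2bk)^{1/2}(\Lambda+\rho_b).\tag{6}$$
Lemma 5, (6) and the triangle inequality for the 4-norm give
$$\rho_{b/2}\le\rho_b+(6/b)^{1/4}\sqrt{\Lambda+\rho_b}.$$
Therefore one halving raises $\sqrt{\Lambda+\rho}$ by at most $\frac12(6/b)^{1/4}$. The sum of these terms over $b=2,4,8,\dots$ is less than $5$, and $5\le\sqrt\Lambda$. Thus $\Lambda+\rho_1\le4\Lambda$.

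When $b=1$, the set $Z$ has $k$ elements and the loads are the integers $|Z\cap N(v)|$. By (6), $\sum_{v\in Q_1}\ell_v^2\le32\Lambda^2k$. Join two elements of $Z$ if they conflict or have a common blocker. The number of edges of this auxiliary graph is at most
$$\frac12\sum_{v\in Z}\ell_v+\sum_{y\in S\cap N(Z)}\binom{\ell_y}2\le16\Lambda^2k.$$
The minimum degree greedy algorithm attains Turán's bound. It therefore finds a stable set $X$ of the auxiliary graph with $|X|\ge k/(32\Lambda^2+1)\ge\kappa d$. □

**Lemma 7.** *On a frame satisfying (5), Algorithm 1 either stops the phase or removes at least $\mu d$ elements of $D$ from $S$. It generates at most $2(r/d)^p$ calls, including itself, where $p=\lceil1/\mu\rceil$.*

*Proof.* We use downward induction on $d\le r$. Consider a recursive call with frame $(D',W')$. Let $R$ be the newly protected set, namely $Z$ in step 2 and $X$ in step 5, and put $Y=S\cap N(R)$. We claim that
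$$|R|\le|Y|+\mu d,\qquad|Y|\ge\kappa d/2.\tag{7}$$
In step 2 this follows from $|Y|\ge bk\ge|Z|$ and $k\ge\epsilon d/2$. In step 5, more than $|X|-\mu d$ elements of $X$ are blocked, and their blocker sets are disjoint. So $|Y|>|X|-\mu d\ge\kappa d/2$.

Since $R\subseteq A$, the set $Y$ is disjoint from $D$. Fewer than $\mu d$ elements of $D$ have left $S$, so
$$|D'|\ge(1-\mu)d+|Y|\ge(1+\kappa/4)d.\tag{8}$$
By (7) and the choice of $\mu$, we have $(2+\epsilon)\mu d\le\epsilon|Y|$. Hence
$$|W'|\le(1+\epsilon)d+|Y|+\mu d\le(1+\epsilon)\bigl((1-\mu)d+|Y|\bigr)\le(1+\epsilon)|D'|.$$
Also $D'\subseteq S\cap N(W')$. The induction hypothesis therefore applies to the recursive call.

If that call returns, at most $(1-\mu)|D'|$ elements of $D'$ remain in $S$. The set $D''$ of the next recursive call consists of such elements, because the protected set $R$ and its blockers only shrink. So the sizes of successive recursive calls fall by a factor of at least $1-\mu$ each time, and all of them satisfy (8). In particular the loops terminate.

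Suppose that step 6 is completed. By Lemma 4(b), $\operatorname{cl}(S\setminus D)$ contains its initial value. It also contains at least $\mu d$ elements of $X$, and these are independent over the initial value because $X$ lies in a basis of $M^\circ$. Its rank has thus risen by at least $\mu d$, and equally many elements of $D$ have left $S$.

It remains to count calls. We have $\kappa/4\ge18\mu$, so $(1+\kappa/4)^p\ge19$. Summing over the recursive calls,
$$\sum(d/|D'|)^p\le(1+\kappa/4)^{-p}\sum_{j\ge0}(1-\mu)^{jp}\le\frac1{19(1-e^{-1})}<\frac12.$$
The total number of calls is therefore at most $1+(r/d)^p\le2(r/d)^p$. □

Apart from its recursive calls, each call takes polynomial time. Together with Section 4.1, this gives a search for $x$, and our main result follows.

**Theorem 8.** *Let $0<\epsilon<1/2$. Given a matroid $M$, a conflict graph $\hat G$, rational costs $c$, and a point $x\in P(M)$ with $\theta(x)\le1/2-\epsilon$, a conflict free basis $T$ with $c(T)\le c\cdot x$ can be found deterministically in time $m^{O(\epsilon^{-4})}$ times a polynomial in the input size.*

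*Proof.* We may assume that $\epsilon\le1/10$. Apply Lemma 3 with $\delta=\epsilon/(2m)$. The resulting point $z$ has $\theta(z)\le1/2-\epsilon/2$, and the costs $\tilde c$ are integers in $[0,2rm/\epsilon]$. Now apply Lemma 2 to $M'$, $z$ and $\tilde c$, using the search above with parameter $\epsilon/2$. □

## 5. An algorithm at the threshold

Now assume only that $\theta(x)\le1/2$. We use frames with $|W|\le|D|$, and call $\sigma=|D|-|W|$ the *surplus* of the frame. Protecting an element with one blocker leaves the surplus unchanged, but requires only one recursive call. If every available element has at least two blockers, we may need many recursive calls, but the surplus grows geometrically. Poláček and Svensson [19] made a similar distinction between fat and thin edges in an allocation problem.

Algorithm 2 returns as soon as an element of $D$ has left $S$. By Lemma 4(b), the elements of $A$ stay outside $\operatorname{cl}(S\setminus D)$ until then.

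---

**Algorithm 2: Free$(D,W)$**

1. If $x(A)\le\sigma/2$, stop with the obstruction $(\operatorname{cl}(S\setminus D),D)$. Otherwise put $X=\emptyset$.
2. If some $v\in A$ is unblocked, insert it and return.
3. If some $v\in A$ has exactly one blocker $y$, call Free$(D+y,W+v)$. If no element of $D$ has left $S$, insert $v$. Return.
4. Write $Y=S\cap N(X)$. While $A\not\subseteq N(X)\cup N(Y)$, add an element of $A\setminus(N(X)\cup N(Y))$ to $X$ and update $Y$. Call Free$(D\cup Y,W\cup X)$. If an element of $D$ has left $S$, return. Otherwise go to step 2.

---

**Theorem 9.** *Given a matroid $M$, a conflict graph $\hat G$, integer costs in $[0,C]$, and a point $x\in P(M)$ with $\theta(x)\le1/2$, a conflict free basis $T$ with $c(T)\le c\cdot x$ can be found deterministically in time $r^{O(\log r)}$ times a polynomial in $C$ and the input size.*

*Proof.* By Lemma 2 and Section 4.1, it suffices to show that Algorithm 2 is correct and generates $r^{O(\log r)}$ calls. Every recursive call has a larger set $D$, so correctness can be proved by downward induction on $|D|$.

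In step 1, (4) gives $h_{F,D}\cdot x\le\sigma/2+(|D|+|W|)/2=|D|$ for $F=\operatorname{cl}(S\setminus D)$. Also $r-\operatorname{rk}(F)>|D|$, since $|S|<r$. So the output is an obstruction.

In step 3, if no element of $D$ has left $S$, then $y$ has left. By Lemma 4(a), $v$ is now unblocked. An insertion in step 2 or step 3 either stops the phase or removes an element of $D$.

In step 4, every element of $A$ has at least two blockers. The blocker sets of the elements of $X$ are disjoint by construction, and they only shrink during the recursive calls. Thus $|Y|\ge2|X|\ge2$. Moreover,
$$\sigma/2<x(A)\le(|X|+|Y|)/2.$$
The surplus $\sigma'$ of the recursive call therefore satisfies
$$\sigma'\ge\sigma+|Y|-|X|\ge\sigma+\frac{|X|+|Y|}3\ge\max\Bigl(\frac{4\sigma}3,\ \sigma+1\Bigr).$$
A call made in step 3 does not lower the surplus, and the surplus never exceeds $r$. Hence calls made in step 4 are nested to depth $O(\log r)$.

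During one call, $X$ only grows and has at most $r$ elements. For a fixed $X$, each execution of step 4 that does not end the call removes an element of $Y$. So one call executes step 4 at most $r^2$ times. It executes step 3 at most once, and a chain of step 3 calls has length at most $r$. Such a chain therefore makes at most $r^3$ step 4 calls. The total number of calls is $r^{O(\log r)}$. □

For a partition matroid with $r$ classes of size $2\Delta$, take $x_e=1/(2\Delta)$ and $c=0$. Theorem 9 then finds the independent transversal promised by Haxell's theorem in quasi-polynomial time, for every $\Delta$.

## 6. Highly connected graphs and metric costs

In this section $\hat G$ has maximum degree at most $\Delta\ge1$, and $0<\epsilon\le1$ is fixed.

**Corollary 11.** *If $M$ has $q\ge(2+\epsilon)\Delta$ disjoint bases, a conflict free basis whose cost is at most their average cost can be found in polynomial time. If $G$ is $\lambda$-edge-connected with $\lambda\ge(4+2\epsilon)\Delta$ and $c\ge0$, a conflict free spanning tree of cost at most $2c(E)/\lambda$ can be found in polynomial time.*

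*Proof.* In the first case, the average of the $q$ bases is a point of $P(M)$ with all entries at most $1/q$. In the second case, the theorem of Nash-Williams and Tutte [21] shows that the spanning tree polytope contains a point with all entries at most $2/\lambda$. A cheapest point satisfying the respective upper bounds can be found by linear programming. Its congestion is at most $1/(2+\epsilon)$, so Theorem 8 applies. □

Corollary 11 compares the tree with an average. For metric costs it yields a comparison with the optimum, which answers the approximability question of [23] for this class up to a constant factor.

**Theorem 12.** *Let $G$ be a complete graph with metric costs, and put $q=\lceil(2+\epsilon)\Delta\rceil$. If $|V|\ge2q+1$, a conflict free spanning tree costing at most $q+1$ times the minimum spanning tree of $G$ can be found in polynomial time. Conversely, there is a constant $a>0$ such that, for all sufficiently large $\Delta$, approximating MSTC within a factor $a\Delta$ on these instances is NP-hard.*

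*Proof.* Let $L$ be the cost of a minimum spanning tree. Doubling that tree and taking shortcuts gives a Hamilton cycle of cost at most $2L$. Join every two vertices that are at most $q$ steps apart on the cycle. The resulting graph is $2q$-edge-connected. By the triangle inequality, its total cost is at most $2L(1+\dots+q)=q(q+1)L$. Corollary 11 gives a conflict free tree of cost at most $(q+1)L$.

For the converse, let $\gamma$ be the constant from Section 2 and put $s=\lfloor\gamma\Delta\rfloor$. By taking disjoint copies, we may assume that the given 3SAT-5 formula has $st$ clauses, with $t$ as large as needed. Split the clauses into $t$ groups of size $s$. Each group has one vertex per clause and three further vertices, called hubs. Edges within a group are *short* and cost $1/(st+3t)$. All other edges are *long* and cost $1$. These costs are metric.

The three edges from a clause to the hubs of its group represent its three literals. They conflict with each other, and with the edges that represent opposite literals. Each of them has at most six conflicts. In each group, partition the edges between clause vertices into
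$$\Bigl\lceil\tbinom s2\big/\Delta\Bigr\rceil\le\gamma s/2+1$$
conflict cliques of size at most $\Delta$. There are no other conflicts.

If the formula is satisfiable, each group can be connected using hub-to-hub edges and edges of true literals. This gives a conflict free tree of cost at most $t$.

Suppose instead that at most $(1-\gamma)st$ clauses can be satisfied. A conflict free tree then has at most $(1-\gamma)st$ literal edges, $2t$ hub-to-hub short edges, and $(\gamma s/2+1)t$ other short edges. It has $st+3t-1$ edges in all, so at least $\gamma st/2-1$ of them are long. The ratio between the two cases is at least $\gamma s/2-1=\Omega(\Delta)$. □

## 7. Concluding remarks

We have shown that congestion $1/2$ separates the fractional spanning trees that can be rounded efficiently at no extra cost from those that come with an NP-hard feasibility problem. The algorithms apply to all matroids.

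Two questions remain. We do not know whether the case of congestion exactly $1/2$ can be solved in polynomial time, even for independent transversals. We also do not know whether the exponent in Theorem 8 can be made independent of $\epsilon$. Our exponent is far too large for practical use, and we have made no attempt to optimize it.
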